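# Limits of improved estimation of high powers of ordered exponential scale parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples of sizes $p_1,p_2\ge2$ are drawn from two shifted exponential populations with unknown locations and scales $\sigma_1\le\sigma_2$. We ask how much any estimator of $\sigma_i^k$ can gain over the best affine equivariant estimator (BAEE), and how large $k$ can be. We work mainly under the symmetric loss $t+1/t-2$, for which the BAEE has finite risk $R_0$ when $k<p_i-1$. No dominating estimator of $\sigma_1^k$ saves more than the fraction $\frac12+\frac1{R_0+2}$ of this risk at any parameter point. If $R_0\to\infty$ and the sample sizes are comparable, Mondal's Stein-type estimator attains this bound in the limit. For $\sigma_2^k$, in the same regime, the best saving tends to one half if $k/(p_2-1)\to0$, and it tends to one if and only if $k/(p_2-1)\to1$. For $p_i-1\le k<p_1+p_2-2$ the order restriction gives equivariant estimators of finite risk, and we determine how slowly the risk of any estimator, maximized at a fixed ratio $\sigma_1/\sigma_2$, can grow as this ratio tends to zero. For larger $k$ that maximum is always infinite.

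## 1. Introduction

Life tests often come with a known ordering of the populations, and the quantity of interest is often a power of a scale parameter, such as a variance or a higher central moment. The ordering is known to improve the usual estimator. To judge such an improvement, one also needs to know how much could have been gained.

Improved scale estimation goes back to Stein [17], Brown [4] and Brewster and Zidek [3], whose methods were unified by Kubokawa [10]; see [9] for recent extensions. The shifted exponential model was treated in [1, 19, 2], and ordered scales in [12, 18, 6]. Mondal [13], following the normal case in [14], obtained Stein-type and Brewster–Zidek-type estimators of positive powers of two ordered exponential scales. These papers give sufficient conditions for dominance. The size of the possible gain was studied by Rukhin [15] for a normal variance. We know of no bound covering all dominating estimators in the model of [13], and of no treatment of the powers at which its BAEE has infinite risk.

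For $i=1,2$, let $X_{i1},\dots,X_{ip_i}$, $p_i\ge2$, be independent samples from the densities $\sigma_i^{-1}e^{-(z-\mu_i)/\sigma_i}$, $z>\mu_i$. The parameter $\theta=(\mu_1,\mu_2,\sigma_1,\sigma_2)$ ranges over $\Theta=\{\sigma_1\le\sigma_2\}$. Put
$$X_i=\min_jX_{ij},\quad S_i=\sum_j(X_{ij}-X_i),\quad V_i=S_i/\sigma_i,\quad \eta=\sigma_1/\sigma_2,\quad x=\ln(1/\eta).$$
We write $G_a$ for a gamma variable of shape $a$ and unit scale, so that $V_i\sim G_{p_i-1}$. When $\sigma_i^k$, $k>0$, is being estimated, we set
$$n=p_i-1,\qquad m=p_{3-i}-1,\qquad N=n+m.$$

An *estimator* is any positive measurable function $\delta$ of the data. Its risk is $R(\theta)=E_\theta L(\delta/\sigma_i^k)$. The losses of [13] are
$$L_1=(t-1)^2,\quad L_2=t-\ln t-1,\quad L_3=t+1/t-2,\quad L_4=e^{\alpha(t-1)}-\alpha(t-1)-1.$$
The BAEE is $\delta_{0i}=d_{0i}S_i^k$, with constant risk $R_0$. We say that $\delta$ *dominates* it if $R\le R_0$ on $\Theta$. The relative risk improvement is $\mathrm{RRI}(\theta)=1-R(\theta)/R_0$. We write $\bar R(\eta)$ for the supremum of $R(\theta)$ over all $\theta$ with ratio $\eta$.

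Unless another loss is named, the loss is the symmetric loss $L_3$ (see also [11]). Then
$$R=P+Q-2,\qquad P(\theta)=E_\theta[\delta/\sigma_i^k],\qquad Q(\theta)=E_\theta[\sigma_i^k/\delta],$$
and $PQ\ge1$. For $k<n$ the BAEE has $d_{0i}=\{\Gamma(n-k)/\Gamma(n+k)\}^{1/2}$ and
$$P=Q=A,\qquad R_0=2A-2,\qquad A=A_n=\frac{\sqrt{\Gamma(n+k)\Gamma(n-k)}}{\Gamma(n)}.$$
For $k\ge n$ every multiple of $S_i^k$ has infinite risk, and the results of [13] do not apply.

Our contributions are as follows.

- Section 2 bounds the RRI of every dominating estimator of $\sigma_1^k$ under $L_1$, $L_2$ and $L_3$. Under $L_3$ the bound is $\frac12+\frac1{2A}$, and it is asymptotically attained when $A\to\infty$ with comparable sample sizes. For $n\le k<N$, an integral test decides which nondecreasing functions of $x$ can bound a risk function up to a constant.
- Section 3 shows that the same bound holds for the estimators of $\sigma_2^k$ that are never below the BAEE. These include the estimators in [13] based on $(S_1,S_2)$. With comparable sample sizes, other dominating estimators remove almost all of the risk at $\eta=1$ as $k/n\to1$. At $k=n$ the optimal growth of $\bar R(\eta)$ is $\sqrt{\ln(1/\eta)}$, and we find the exact constant. For $n<k<N$ it is $\eta^{n-k}$.
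- Section 4 shows that the range $k<N$ cannot be enlarged, and that $L_4$ with $\alpha>0$ admits no estimator of bounded risk when $k>1$.

Section 5 gives numerical values.

### 1.1. A mixture identity

Most of our lower bounds come from one identity. It combines two known decompositions, that of a gamma variable as a beta multiple of another (see [16]) and that of an exponential variable in [7]. We use it as Hodges and Lehmann [8] used the information inequality: the risk constraint is fed back into the inequality until it bounds the bias. The resulting statements are constrained risk inequalities in the sense of Brown and Low [5].

Suppose that the data consist of the following independent parts:

- $S\sim\sigma G_n$;
- finitely many variables $X^{(j)}\sim\mu^{(j)}+c_j\sigma G_1$, with known $c_j>0$;
- a variable $\Xi$ whose law does not involve $\theta=(\mu,\sigma)$.

For $0<u<1$, let $Y_u$ have independent coordinates, the $j$th being $0$ with probability $u$ and distributed as $c_j\sigma G_1$ otherwise. Put $\theta_u=(\mu+Y_u,u\sigma)$, and let $\mathbb E$ denote the average over $Y_u$. Inside an expectation, $V$ is $S$ divided by the scale at which that expectation is taken.

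**Lemma 1.1.** *For real $r<r'$ and every statistic $\phi\ge0$,*
$$E_\theta[V^r\phi]=\frac1{\Gamma(r'-r)}\int_0^1u^{n+r-1}(1-u)^{r'-r-1}\,\mathbb E\,E_{\theta_u}[V^{r'}\phi]\,du.\tag{1.1}$$
*Consequently, for every $k>0$ and every estimator of $\sigma^k$,*
$$Q(\theta)\ge C\int_0^\infty e^{(k-n)s}(1-e^{-s})^{2k-1}\,\mathbb E\frac1{P(\theta_{e^{-s}})}\,ds,\qquad C=\frac{\Gamma(n+k)^2}{\Gamma(n)^2\Gamma(2k)}.\tag{1.2}$$
*If $k<n$, the kernel in (1.2), including the factor $C$, has total mass $A^2$.*

**Proof.** The Laplace transform identity
$$\frac1{1+uz}\Big(u+\frac{1-u}{1+z}\Big)=\frac1{1+z}$$
shows that averaging over $Y_u$ restores the law that the $X^{(j)}$ have under $\theta$. It remains to compare the densities of $v=S/\sigma$. Under $\theta_u$, this density multiplied by $V^{r'}$ is $v^{n+r'-1}u^{-n-r'}e^{-v/u}/\Gamma(n)$. The substitution $z=1/u-1$ gives
$$\int_0^1u^{r-r'-1}(1-u)^{r'-r-1}e^{-v/u}\,du=\Gamma(r'-r)\,v^{r-r'}e^{-v},$$
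which proves (1.1).

Now take $r=-k$, $r'=k$ and $\phi=S^k/\delta$. The left side of (1.1) is $Q(\theta)$. By the Cauchy–Schwarz inequality, $E_{\theta_u}[V^k\phi]\,P(\theta_u)\ge(EG_n^k)^2$. Putting $u=e^{-s}$ gives (1.2). For $k<n$ the total mass is $C\,B(n-k,2k)=A^2$. ∎

Except in Section 4, we apply the lemma with $S=S_i$ and $X^{(1)}=X_i$. Then $\Xi$ consists of the other sample, the ranks in sample $i$, and the normalized spacings of sample $i$ divided by $S_i$. Passing from $\theta$ to $\theta_{e^{-s}}$ changes $x$ to $x+s$ if $i=1$, and to $x-s$ if $i=2$. Thus $\theta_u$ always stays in $\Theta$ when $i=1$, but it may leave $\Theta$ when $i=2$.

We need two more facts. Let $V\sim G_n$ and $V'\sim G_m$ be independent. For $k<N$ and $\phi\ge0$, the substitution $V'=Ve^z$ gives
$$E\big[V^{-k}\phi(\ln(V'/V))\big]=\frac{\Gamma(N-k)}{\Gamma(n)\Gamma(m)}\int_{-\infty}^\infty\frac{e^{mz}}{(1+e^z)^{N-k}}\,\phi(z)\,dz.\tag{1.3}$$
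Next, for $k<n$, the integral formula for the trigamma function gives
$$2n\ln A_n=\int_0^\infty e^{-z}\chi(z/n)\,dz,\qquad \chi(t)=\frac{2\cosh kt-2}{t^2}\cdot\frac t{1-e^{-t}}.$$
The function $\chi$ increases from $k^2$. Hence
$$\ln A\ge\frac{k^2}{2n},\qquad A_N\le A^{n/N}.\tag{1.4}$$
In particular, $A\to\infty$ if $k/\sqrt n\to\infty$. The same is true if $k\uparrow n$ with $n$ fixed.

## 2. Limits of improved estimation of $\sigma_1^k$

For $k<N$, define the pooled estimator
$$\delta_*=\alpha_1(S_1+S_2)^k,\qquad \alpha_1=\{\Gamma(N-k)/\Gamma(N+k)\}^{1/2}.$$
At $\eta=1$ it has $P=Q=A_N$. The Stein-type estimator of [13] is $\delta_{11}=\min\{\delta_{01},\delta_*\}$. The following theorem also covers estimators whose maximum risk exceeds $R_0$.

**Theorem 2.1.** *Let $k<n=p_1-1$ and $\lambda\ge1$.*

*(i) If $R\le A(\lambda+1/\lambda)-2$ on $\Theta$, then $Q\ge A/\lambda$ on $\Theta$. In particular, every estimator that dominates the BAEE satisfies*
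$$\mathrm{RRI}(\theta)\le\frac12+\frac1{2A}\qquad\text{for all }\theta\in\Theta.$$

*(ii) The estimator $\min\{\lambda\delta_{01},\delta_*\}$ satisfies the hypothesis of (i), and at $\eta=1$ it has $R+2\le A/\lambda+2A^{n/N}$. In particular, $\delta_{11}$ has $\mathrm{RRI}\ge\frac12-A^{-m/N}$ at $\eta=1$.*

**Proof.** (i) Let $\beta=\inf_\Theta Q/A$. Then $0<P/A\le\lambda+1/\lambda-\beta$ on $\Theta$. Every $\theta_u$ lies in $\Theta$, so (1.2) gives
$$\beta\ge\frac1{\lambda+1/\lambda-\beta}.$$
This is $(\beta-\lambda)(\beta-1/\lambda)\le0$, and so $\beta\ge1/\lambda$.

For $\lambda=1$ we have $Q\ge A>1$ and $P\ge1/Q$. Hence $R\ge A+1/A-2$, which is the stated bound on the RRI.

(ii) Dominance follows from Stein's argument, as in [13]. Put $T=S_2/S_1$. Then $S_1(1+\eta T)\sim\sigma_1G_N$ is independent of $T$. Given $T$, the risk of $cS_1^k$ is therefore convex in $c$, with minimum at $\alpha_1(1+\eta T)^k\le\alpha_1(1+T)^k$. So truncating $\lambda\delta_{01}$ at $\delta_*$ does not increase its risk, which is $A(\lambda+1/\lambda)-2$.

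At $\eta=1$ the truncated estimator has $P\le A_N$ and $Q\le A/\lambda+A_N$. Now use (1.4). For the last claim, note that every dominating estimator has $\mathrm{RRI}\ge1-(R+2)/(2A)$. ∎

The same argument applies to the quadratic and entropy losses, for every power.

**Theorem 2.2.** *Let $k>0$, and let $\delta$ dominate the BAEE of $\sigma_1^k$ under the loss indicated.*

*(i) Under $L_1$, $R\ge R_0^2$ on $\Theta$.*

*(ii) Under $L_2$, $R\ge R_0-1+e^{-R_0}$ on $\Theta$. Thus the absolute gain $R_0-R$ is less than $1$. For fixed $p_1,p_2$ and $k\to\infty$, the gain of the Stein-type estimator of [13] at $\eta=1$ tends to $1$.*

**Proof.** Put $\varphi=\delta/\delta_{01}$ and $E^{[r]}_\theta\phi=E_\theta[V_1^r\phi]/EV_1^r$. By (1.1), for $0\le r<r'$ the probability law $E^{[r]}_\theta$ is an average of the laws $E^{[r']}_{\theta'}$ with $\theta'\in\Theta$.

(i) The BAEE satisfies $E(d_{01}V_1^k)=E(d_{01}V_1^k)^2=1-R_0=:\omega$. Hence
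$$R-R_0=\omega\big(E^{[2k]}_\theta\varphi^2-2E^{[k]}_\theta\varphi+1\big),\qquad R\ge\big(1-\omega E_\theta^{[k]}\varphi\big)^2.$$
The second relation shows that $\beta=\sup_\Theta E^{[k]}_\theta\varphi$ is finite. The averaging property and dominance give
$$\beta^2\le\sup_\Theta E^{[2k]}_\theta\varphi^2\le2\beta-1.$$
So $\beta=1$, and $R\ge(1-\omega)^2$.

(ii) Here $E(d_{01}V_1^k)=1$ and $R_0=-E\ln(d_{01}V_1^k)$. Hence
$$R-R_0=E^{[k]}_\theta\varphi-1-E_\theta\ln\varphi,\qquad R\ge L_2\big(\exp(E_\theta\ln\varphi-R_0)\big),$$
the second relation by Jensen's inequality. So $\beta=\sup_\Theta E_\theta\ln\varphi$ is finite, and
$$e^\beta\le\sup_\Theta E_\theta\varphi\le\sup_\Theta E^{[k]}_\theta\varphi\le1+\beta.$$
Thus $\beta=0$ and $R\ge L_2(e^{-R_0})$.

The Stein-type estimator has $\varphi=\min\{1,c_k(1+T)^k\}$, where
$$c_k=\frac{\Gamma(N)\Gamma(n+k)}{\Gamma(n)\Gamma(N+k)}\asymp k^{-m}.$$
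Let $\eta=1$. Under $E^{[k]}$ we have $T\sim G_m/G_{n+k}$, so $(1+T)^k$ converges in law and $E^{[k]}\varphi\to0$. Also,
$$0\le-E\ln\varphi\le\ln(1/c_k)\Pr\{(1+T)^k<1/c_k\}=O\big(\ln k\,(\ln k/k)^m\big)\to0.$$
Therefore the gain tends to $1$. ∎

**Remark 2.1.** The lower bounds above move only $(\mu_1,\sigma_1)$. They remain true if $(\mu_2,\sigma_2)$ is known, and in the one-sample problem of [1, 19, 2]. They also hold for powers of a normal variance with unknown mean, with $n$ equal to half the degrees of freedom. Indeed, a normal law is a location mixture of normal laws with any smaller variance, so Lemma 1.1 holds with a normal $Y_u$.

We return to $L_3$ and consider the powers for which the BAEE has infinite risk.

**Theorem 2.3.** *Let $p_1-1=n\le k<N$, and let $g:[0,\infty)\to(0,\infty)$ be nondecreasing. There exist an estimator of $\sigma_1^k$ and a constant $K$ with $R(\theta)\le Kg(x)$ on $\Theta$ if and only if*
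$$\int_0^\infty\frac{e^{(k-n)x}}{g(x)}\,dx<\infty.\tag{2.1}$$

**Proof.** If $R\le Kg(x)$, then $P\le K'g(x)$ for some $K'$. Apply (1.2) at a point with $x=0$. Since $Q$ is finite there, (2.1) follows.

Conversely, assume (2.1). Put
$$\zeta(y)=\inf_{j=0,1,\dots}g(j)\,e^{k(y-j)_+},\qquad \delta=\zeta\big(\ln(S_2/S_1)\big)S_1^k.$$
The function $\zeta$ is nondecreasing and at least $g(0)$. Also $\ln(S_2/S_1)=x+\ln(V_2/V_1)$. Taking $j=\lfloor x\rfloor$ in the infimum gives
$$P\le e^kg(x)\,E\max(V_1,V_2)^k.$$
By (1.3) and the monotonicity of $\zeta$,
$$Q\le K_1\Big(\frac1{g(0)}\int_{-\infty}^0e^{mz}\,dz+\int_0^\infty\frac{e^{(k-n)z}}{\zeta(z)}\,dz\Big)$$
for a constant $K_1$. For $z\ge0$, the monotonicity of $g$ gives
$$\frac1{\zeta(z)}\le e^k\sum_{0\le j\le z}\frac{e^{-k(z-j)}}{g(j)}.$$
So the last integral is at most $(e^k/n)\sum_je^{(k-n)j}/g(j)$, which is finite by (2.1). Hence $Q$ is bounded and $R\le Kg(x)$. ∎

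For example, the rate $\eta^{n-k}\{1+\ln(1/\eta)\}^a$, $a\ge0$, is attainable exactly when $a>1$.

## 3. Limits of improved estimation of $\sigma_2^k$

Now $n=p_2-1$ and $W=S_1/S_2$. The Stein-type estimator of [13] is $\delta_{21}=\max\{\delta_{02},\delta_*\}$. Like the Brewster–Zidek-type estimators in that paper, it is never below $\delta_{02}$.

**Theorem 3.1.** *Let $\kappa=k/n<1$.*

*(i) Every estimator that dominates the BAEE of $\sigma_2^k$ satisfies, on $\Theta$,*
$$\mathrm{RRI}\le\frac A{A-1}\cdot\frac{1+\sqrt{\kappa(2-\kappa)}}2.$$

*(ii) Every estimator with $\delta\ge\delta_{02}$ has $\mathrm{RRI}\le\frac12+\frac1{2A}$ on $\Theta$.*

*(iii) The estimator $\delta_{21}$ dominates the BAEE and has $\mathrm{RRI}\ge\frac12-A^{-m/N}$ at $\eta=1$.*

**Proof.** (i) Obtain $\theta'\in\Theta$ from $\theta$ by multiplying $\sigma_2$ by $r=(1+\kappa)/(1-\kappa)$. The squared Hellinger affinity of the two laws is $\{4r/(1+r)^2\}^{n+1}=(1-\kappa^2)^{n+1}$. By the Cauchy–Schwarz inequality,
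$$P(\theta)Q(\theta')\ge r^k(1-\kappa^2)^{n+1}=(1+\kappa)^{n+k+1}(1-\kappa)^{n-k+1}.$$

Write $\Gamma(z)=z^ze^{-z}\gamma(z)$. The digamma function satisfies $\psi(z)<\ln z<\psi(z+1)$, so $\gamma(z)$ decreases and $z\gamma(z)$ increases. Hence $\gamma(n+k)\le\gamma(n)$ and $\gamma(n-k)\le\gamma(n)/(1-\kappa)$. It follows that $A^2\le(1+\kappa)^{n+k}(1-\kappa)^{n-k-1}$, and therefore
$$P(\theta)Q(\theta')\ge(1-\kappa)^2A^2.$$

Let $\beta=\inf_\Theta P/A$. Dominance gives $Q/A\le2-\beta$ on $\Theta$, so $\beta(2-\beta)\ge(1-\kappa)^2$. Thus $\beta\ge1-\sqrt{\kappa(2-\kappa)}$. Since $R+2\ge A\beta$, the bound follows.

(ii) Here $P\ge A>1$ and $Q\ge1/P$, so $R\ge A+1/A-2$.

(iii) Given $W$, the risk of $cS_2^k$ is convex in $c$, with minimum at $\alpha_1(1+W/\eta)^k\ge\alpha_1(1+W)^k$. This gives dominance. At $\eta=1$ we have $P\le A+A_N$ and $Q\le A_N$, and we conclude as in Theorem 2.1(ii). ∎

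By (ii), an estimator that passes the bound $\frac12+\frac1{2A}$ must sometimes fall below the BAEE. This is opposite to the direction that the restriction $\sigma_2\ge\sigma_1$ suggests. We now construct such an estimator. Put
$$\epsilon=n-k,\qquad t=\{2(1+n/m)(1-k/n)\}^{1/8},\qquad \ell=\max\{\epsilon^{-1},\epsilon^{-1/2}\},\qquad h=t^3\ell,$$
and define
$$\varphi(y)=\begin{cases}1/t,&y<-h,\\ t,&|y|\le h,\\ 1+t,&h<y\le h+\ell,\\ 1,&y>h+\ell.\end{cases}$$

**Theorem 3.2.** *Let $k<n$ and $t\le1/32$. Then*
$$\delta=\varphi\big(\ln(S_2/S_1)-\psi(n+k)+\psi(m)\big)\,\delta_{02}$$
*dominates the BAEE, and $\mathrm{RRI}\ge1-2t$ at every $\theta$ with $\eta=1$.*

**Proof.** Let $Z_\pm=\ln(G_{n\pm k}/G_m)-\psi(n+k)+\psi(m)$, with independent gamma variables. Denote their densities by $f_\pm$ and their distribution functions by $F_\pm$. Then
$$P/A=E\varphi(x+Z_+),\qquad Q/A=E[1/\varphi(x+Z_-)].$$
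We first prove four estimates.

(a) *$\Pr(|Z_+|\ge h)\le t^2$.* The variable $Z_+$ has mean zero and variance
$$\psi'(n+k)+\psi'(m)\le2/n+2/m=t^8/\epsilon\le t^8\ell^2.$$
Apply Chebyshev's inequality.

(b) *$f_-(z)\le(e/\ell)F_-(z+\ell)$ for all $z$.* This property is preserved by adding an independent variable. So it suffices to prove it for $\ln G_\epsilon$, whose density is $q(z)=e^{\epsilon z-e^z}/\Gamma(\epsilon)$.

If $\epsilon\le1$, then $\int_{-\infty}^zq\ge q(z)/\epsilon=\ell q(z)$. Now let $\epsilon>1$ and $0\le s\le\ell<1$. When $e^z\le\epsilon$,
$$q(z+s)/q(z)\ge e^{-\epsilon(e^s-1-s)}\ge e^{-1}.$$
When $e^z>\epsilon$,
$$q(z-s)/q(z)\ge e^{-\epsilon(e^{-s}-1+s)}\ge e^{-1}.$$
Integration over $s$ proves (b). Consequently,
$$\Pr(|x+Z_-|\le h)\le2et^3F_-(h+\ell-x).\tag{3.1}$$

(c) *$F_-(-3h-\ell)\ge1/8$.* In law, $Z_-=Z_++\ln B$, where $B\sim\mathrm{Beta}(\epsilon,2k)$ is independent of $Z_+$. Since $4h\le\ell$, (a) gives
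$$F_-(-3h-\ell)\ge(1-t^2)\Pr(B\le e^{-2\ell}).$$
The hypothesis on $t$ implies $2k\ge1$. If $\epsilon\le1$, comparison with $\mathrm{Beta}(\epsilon,1)$ shows that the last probability is at least $e^{-2}$. If $\epsilon>1$, Markov's inequality shows that it is at least $1-e^2\epsilon/(n+k)\ge1-e^2t^8>e^{-2}$. Finally, $(1-t^2)e^{-2}>1/8$.

(d) *$F_+(z)\le8t^2F_-(z)$ for $z\le-h$.* In the variable $z'=z+\psi(n+k)-\psi(m)$, the ratio $f_+/f_-$ is proportional to $\{e^{z'}/(1+e^{z'})\}^{2k}$, which increases. So $F_+/F_-$ increases. At $z=-h$ it is at most $8t^2$, by (a) and (c).

We now prove dominance. The definition of $\varphi$ gives
$$\varphi(y)-1\le\tfrac1t\mathbf 1_{y<-h}+t\,\mathbf 1_{y\le h+\ell},$$
$$\frac1{\varphi(y)}-1\le-\tfrac12\mathbf 1_{y<-h}-\tfrac t{1+t}\mathbf 1_{y\le h+\ell}+\tfrac1t\mathbf 1_{|y|\le h}.$$
Put $z_1=-h-x$ and $z_2=h+\ell-x$. By (3.1) and the inequality $t/(1+t)-2et^2\ge t/2$,
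$$\frac{R-R_0}A\le\frac{F_+(z_1)}t+tF_+(z_2)-\frac12F_-(z_1)-\frac t2F_-(z_2).$$
Since $x\ge0$, (d) bounds the first term by $\frac14F_-(z_1)$. For the second term there are two cases.

- If $z_2\le-h$, then (d) bounds it by $\frac t2F_-(z_2)$.
- If $z_2>-h$, then $z_1>-3h-\ell$, and (c) gives $tF_+(z_2)\le\frac1{32}\le\frac14F_-(z_1)$.

Thus $R\le R_0$ on $\Theta$.

At $x=0$, (a) gives $P/A\le t+t^2/t=2t$. Since $Z_-$ is stochastically smaller than $Z_+$, (a) and (3.1) give $Q/A\le t+2et^2+t^2\le2t$. Hence $R\le4tA-2\le2tR_0$. ∎

Let $\rho_i$ be the supremum of $\mathrm{RRI}(\theta)$ over all $\theta\in\Theta$ and all estimators that dominate the BAEE of $\sigma_i^k$. Theorems 2.1, 3.1 and 3.2 give the following.

**Corollary 3.3.** *Fix $i$. Let $(p_1,p_2,k)$ vary so that $k<p_i-1$, the risk of the BAEE of $\sigma_i^k$ under $L_3$ tends to infinity, and $p_1/p_2$ stays bounded away from $0$ and $\infty$.*

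*(i) If $i=1$, then $\rho_1\to1/2$, and $\delta_{11}$ attains this limit at $\eta=1$.*

*(ii) If $i=2$ and $k/(p_2-1)\to0$, then $\rho_2\to1/2$, and $\delta_{21}$ attains this limit at $\eta=1$.*

*(iii) If $i=2$, then $\rho_2\to1$ if and only if $k/(p_2-1)\to1$.*

The constants in Theorem 3.2 make it useful only asymptotically. The next estimator passes one half at moderate sample sizes, as Section 5 shows.

**Theorem 3.4.** *Let $\epsilon=n-k>0$, $j>0$ and $w_0>0$. Define*
$$\delta=\xi(W)\,\delta_{02},\qquad \xi(w)=\begin{cases}1,&w\le w_0,\\[2pt] \dfrac\epsilon{\epsilon+j}\Big(\dfrac w{w_0}\Big)^j,&w>w_0.\end{cases}$$
*If $E\,\xi(G_m/G_{n+k})\le1$, then $\delta$ dominates the BAEE.*

**Proof.** The quantities $P/A$ and $Q/A$ are the means of $\xi$ and $1/\xi$ under the densities proportional to $w^{m-1}(\eta+w)^{-N-k}$ and $w^{m-1}(\eta+w)^{-N+k}$, respectively.

The function $1/\xi-1$ changes sign once, from positive to negative, and $\int_0^\infty(1/\xi-1)w^{-\epsilon-1}dw=0$. The second density is $w^{-\epsilon-1}$ times an increasing function, namely a multiple of $\{w/(\eta+w)\}^{m+\epsilon}$. Hence $Q\le A$.

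The function $\xi-1$ changes sign once, from negative to positive. By hypothesis, its mean under the first density is at most zero when $\eta=1$. For $\eta<1$ that density is multiplied by a decreasing function, namely a multiple of $\{(1+w)/(\eta+w)\}^{N+k}$. Hence $P\le A$. ∎

We turn to the powers $k\ge n$.

**Theorem 3.5.** *(i) Let $k=n=p_2-1$. Every estimator of $\sigma_2^k$ satisfies*
$$\limsup_{\eta\to0}\frac{\bar R(\eta)}{\sqrt{\ln(1/\eta)}}\ge\frac{\sqrt{8\,\Gamma(2n)}}{\Gamma(n)}.$$
*Equality holds for*
$$\delta=\sqrt{2/\Gamma(2n)}\;(S_1+S_2)^n\sqrt{1+\{\ln(S_2/S_1)\}_+}.$$

*(ii) Let $n<k<N$. Suppose that the risk of an estimator is bounded on $\{\eta_1\le\eta\le\eta_2\}$ for some $0<\eta_1<\eta_2\le1$. Then there is $c>0$ such that $R(\theta)\ge c\,\eta^{n-k}$ at every $\theta$ with sufficiently small $\eta$. The estimator $(S_1+S_2)^k$ has $R=O(\eta^{n-k})$.*

**Proof.** (i) Here $C=\Gamma(2n)/\Gamma(n)^2$. Let $b$ be the upper limit in the statement, which we may assume finite. Put
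$$\beta=\liminf_{x\to\infty}\;x^{-1/2}\inf\{Q(\theta):\ln(\sigma_2/\sigma_1)=x\}\in[0,b].$$
Given $\varepsilon>0$, there is $x_0>0$ such that $P\le(b-\beta+\varepsilon)\sqrt x$ whenever $x\ge x_0$. Keeping only $s\le x-x_0$ in (1.2), we obtain
$$Q(\theta)\ge\frac C{b-\beta+\varepsilon}\int_0^{x-x_0}\frac{(1-e^{-s})^{2n-1}}{\sqrt{x-s}}\,ds=\frac{(2+o(1))\,C\sqrt x}{b-\beta+\varepsilon}.$$
Thus $2C\le\beta(b-\beta)\le b^2/4$, which is the lower bound.

For the displayed estimator, write $c=\sqrt{2/\Gamma(2n)}$. Dominated convergence gives
$$\frac P{\sqrt x}=\frac c{\sqrt x}\,E\Big[(V_2+\eta V_1)^n\sqrt{1+\{x+\ln(V_2/V_1)\}_+}\Big]\to\frac{c\,\Gamma(2n)}{\Gamma(n)}=\sqrt{2C}.$$
By (1.3), with $y=x-z$,
$$Q=\frac1{c\,\Gamma(n)}\int_{-\infty}^\infty\frac{dy}{(1+e^{y-x})^m(1+e^{-y})^n\sqrt{1+y_+}}.$$
The ranges $y<0$, $0\le y\le x$ and $y>x$ contribute at most $1/n$, $2\sqrt{1+x}-2$ and $1/m$ to the integral. So $Q\le\sqrt{2C(1+x)}$, and $b=2\sqrt{2C}$.

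(ii) In (1.2), keep only those $s$ for which $x-s$ lies between $\ln(1/\eta_2)$ and $\ln(1/\eta_1)$. On this range $P$ is bounded, so $Q\ge c'e^{(k-n)x}$ for large $x$.

For $\delta=(S_1+S_2)^k$ we have $P\le EG_N^k$. Moreover,
$$Q\le\frac1{\Gamma(n)}E\int_0^\infty\frac{v^{n-1}\,dv}{(v+\eta V_1)^k}=\frac{B(n,k-n)}{\Gamma(n)}\,\eta^{n-k}\,EV_1^{n-k}.$$
The last expectation is finite because $k-n<m$. ∎

At $k=p_i-1$, therefore, the larger scale admits risk of order $\sqrt{\ln(1/\eta)}$. By Theorem 2.3, the smaller scale does not even admit the order $\ln(1/\eta)$.

## 4. Powers for which no estimator has bounded risk

**Theorem 4.1.** *Fix $i\in\{1,2\}$ and $\eta\in(0,1]$.*

*(i) Under $L_3$, an estimator of $\sigma_i^k$ with $\bar R(\eta)<\infty$ exists if and only if $k<p_1+p_2-2$.*

*(ii) Under $L_4$ with $\alpha>0$ and $k>1$, every estimator of $\sigma_i^k$ has $\bar R(\eta)=\infty$.*

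**Proof.** Since $\eta$ is fixed, estimating $\sigma_2^k$ by $\delta$ is the same as estimating $\sigma_1^k$ by $\eta^k\delta$. So we take $i=1$.

(i) Put $S=S_1+\eta S_2\sim\sigma_1G_N$. For $k<N$, the estimator $S^k$ has constant finite risk at this $\eta$.

For $k\ge N$, apply Lemma 1.1 with this $S$, with shape $N$, and with both minima $X_1,X_2$. The remaining data are ancillary, and every $\theta_u$ has the same ratio $\eta$. The kernel in (1.2) has infinite mass. If $P$ were bounded at this ratio, then $Q$ would be infinite.

(ii) There is a bounded set $D\subset(0,\infty)^{p_1+p_2}$ of positive Lebesgue measure on which $\delta\ge c$ for some $c>0$. Take $\mu_1=\mu_2=0$ and let $\sigma_1\to0$. Then $\Pr_\theta(D)\ge e^{-K/\sigma_1}$ for a constant $K$, while the loss on $D$ eventually exceeds $\exp(\alpha c\sigma_1^{-k}/2)$. Since $k>1$, the risk tends to infinity. ∎

Mondal [13] omits $L_4$ from the computations at $k=2$ for lack of a closed form. Part (ii) shows that for $\alpha>0$ there is no positive estimator of bounded risk to compute.

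## 5. A numerical study

Table 1 evaluates Theorems 2.1 and 2.2 at the values of $k$ and $p_1$ used in the simulations and data analysis of [13]. The entries hold for every $p_2$ and at every parameter point.

**Table 1.** Upper bounds on the RRI of any dominating estimator of $\sigma_1^2$, in percent, rounded up.

| $p_1$ | $L_1$ | $L_2$ | $L_3$ |
|---|---|---|---|
| 4 | 40.0 | 73.9 | 70.5 |
| 6 | 53.6 | 82.9 | 81.7 |
| 8 | 62.3 | 87.3 | 86.6 |

For a high power, take $p_1=p_2=21$ and $k=19$ under $L_3$. Then $A^2=\binom{38}{19}$, and Theorem 2.1 gives
$$0.497<\rho_1<0.50001.$$
At $\eta=1$, the estimator $\delta_{11}$ is thus within $0.3$ percentage points of the best possible gain. By Theorem 3.1(ii), no estimator of $\sigma_2^{19}$ that stays above the BAEE has an RRI exceeding $0.50001$.

Now apply Theorem 3.4 with $j=2$ and $w_0=2/5$. The estimator is $\delta_{02}$ for $W\le2/5$ and $\frac{25}{12}W^2\delta_{02}$ otherwise. At $\eta=1$,
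$$\frac PA\le\Pr\{\mathrm{Bin}(58,\tfrac27)\ge20\}+\frac{25}{12}\cdot\frac{20\cdot21}{38\cdot37}<0.2+0.623,$$
$$\frac QA\le\Big(\frac27\Big)^{20}+\frac{12}{25}\cdot\frac2{19\cdot18}<0.003.$$
The first line verifies the hypothesis of Theorem 3.4. So this estimator dominates the BAEE, and its RRI at $\eta=1$ exceeds $58\%$.

## 6. Concluding remarks

Under the symmetric loss, the risk of the BAEE splits into equal contributions from overestimation and underestimation. For the smaller scale, a dominating estimator cannot reduce the second contribution. For high powers and comparable sample sizes, the Stein-type estimator of [13] removes almost all of the first at $\eta=1$, and so is asymptotically optimal. For the larger scale both contributions can be almost removed as $k/(p_2-1)\to1$, but only by estimators that sometimes fall below the BAEE. The order restriction also extends the range of powers with finite equivariant risk from $k<p_i-1$ to exactly $k<p_1+p_2-2$.

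We do not claim that the bounds are sharp for small powers, or that the bound under quadratic loss is sharp. The limit of $\rho_2$ when $k/(p_2-1)$ tends to a number strictly between $0$ and $1$ remains open.
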